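\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}

\title{Asymptotic Normality of Differentiable Fitted Q-Evaluation:\\
A Short Proof from Finitely Many Sample Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted Q-Evaluation (FQE) estimates the value of a policy from off-policy data by repeated regression. Zhang, Zhang, Ni and Wang proved that FQE with a differentiable function class is asymptotically normal, and found its variance. We give a short proof of their theorem under the same assumptions. Two deterministic lemmas show that the FQE error equals a sample mean, up to the regularization level and the squared deviations of a fixed finite list of sample means. The scalar central limit theorem finishes the proof. We need no empirical process theory, no uniform law of large numbers, no formula for the inverse Jacobian and no implicit function theorem. The same two lemmas give bootstrap consistency, as well as finite-sample bounds whose remainder for $K$ episodes is of order $\log(4/\delta)/K$.
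\end{abstract}

\section{Introduction}

Off-Policy Evaluation (OPE) asks for the expected return of a target policy when the available episodes were collected under another policy. FQE answers by fitting the $Q$-functions backward in time, each fit supplying the regression targets for the next. For a nonlinear function class the fits have no closed form. They also share the same data, so their errors are dependent.

The central theorem of \citet[Theorem 6.1]{zhang2022} states that the resulting estimate $\widehat v_\pi$ of the value $v_\pi$ is nevertheless asymptotically normal, with an explicit variance. Their proof first obtains the joint limit law of all the fitted parameters from empirical process theory. It then converts this law into a formula for the variance of $\widehat v_\pi$.

We work with the scalar $\widehat v_\pi$ directly. Let $\PP_K$ and $\PP$ be the empirical and population laws of a transition, and let $\lambda$ be the regularization level. We construct a bounded scalar function $\psi$ and a bounded vector function $\Gamma$, neither depending on $K$, such that on every data set
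\begin{equation}\label{eq:intro}
 |\widehat v_\pi-v_\pi-\PP_K\psi|\le C\big(\|\PP_K\Gamma-\PP\Gamma\|^2+\lambda\big).
\end{equation}
This inequality has three uses.
\begin{enumerate}
\item Its right side has expectation $O(1/K+\lambda)$, so asymptotic normality follows at once. The whole proof, including that of \eqref{eq:intro}, is in Appendix~\ref{app:main}.
\item With Hoeffding's and Bernstein's inequalities, it gives the variance-aware and reward-free bounds of \citet{zhang2022}. The remainder now has an explicit dependence on the confidence level.
\item It holds for reweighted data too, and so gives consistency of the vanilla and multiplier bootstraps.
\end{enumerate}

\section{Related Work}

\paragraph{FQE with Function Approximation}
For linear classes, \citet{duan2020} identified the leading error term and bounded it by a restricted $\chi^2$-divergence. \citet{hao2021} proved asymptotic normality and bootstrap consistency, and \citet{wang2024} obtained sharper horizon dependence for linear and sieve classes. These analyses use the closed form of linear regression. Differentiable classes were treated by \citet{zhang2022}, and then by \citet{yin2022} for policy learning under different coverage assumptions. Theorem~\ref{thm:main}, the estimating equation and the influence function $\psi$ below are all due to \citet{zhang2022}.

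\paragraph{Smooth Estimating Equations}
Our ingredients have classical sources. Covering a compact parameter set to localize an estimator goes back to \citet{wald1949}. Bounding the parameter error by the population equation and absorbing a small remainder is a standard step, as in \citet{pakes1989}. \citet{bg1978} approximate minimum contrast estimators by smooth functions of finitely many sample means. The closest work in method is \citet{kuchibhotla2018}, who derives asymptotics from deterministic inequalities. His basic results construct and expand a root near the true parameter. Here we must control whichever root FQE returns, so Lemma~\ref{lem:sample} covers the whole parameter set. On the reinforcement learning side, we use the standard telescoping of Bellman residuals; see \citet[Lemma 1]{xie2020} for its discounted form.

\paragraph{Comparison of Proofs}
The original proof is the only one we know of in this generality. Its empirical process step can be replaced by the classical Taylor argument \citep[Theorem 5.41]{vdv1998}. That route still needs a separate consistency proof, and it leaves the last two steps of Table~\ref{tab} unchanged.

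Our savings come from two observations. First, a cover at one fixed scale, combined with Taylor's formula below that scale, gives the convergence rate and the linearization together. Second, completeness makes each Bellman residual a difference of two members of the class. Its contributions to the value error and to the estimating equation are then linear, to first order, in the same parameter difference, which we eliminate. \citet{zhang2022} also represent a Bellman backup by a parameter, but they differentiate the resulting map on parameters. We only need a bound on that parameter, and the inequality that localizes the estimator supplies it.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3cm}p{6.1cm}p{4.9cm}}
\toprule
Step & \citet{zhang2022} & This paper\\
\midrule
Sampling error & Bracketing integral; Glivenko--Cantelli and Donsker theorems & Variance of finitely many means\\
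Limit law & Z-estimator master theorem in $\RR^{Hd}$ & Scalar central limit theorem\\
Passage to the value & Block inverse of the Jacobian; delta method & Telescoping sum\\
Variance formula & Implicit function theorem; chain rule through iterated Bellman backups & One elimination at each stage\\
\bottomrule
\end{tabular}
\caption{The two proofs of asymptotic normality.}\label{tab}
\end{table}

\section{Preliminaries}

\paragraph{Markov Decision Process}
Fix a horizon $H$, a transition kernel $p$, a reward function $r$ with values in $[0,1]$, an initial law $\xi$ and a target policy $\pi$. Write $x=(s,a)$ for a state-action pair, and $\mu u$ for the integral of a function $u$ against a measure $\mu$. Let $\mu_h$ be the law of $x_h$ when $\pi$ is run from $\xi$. The value of $\pi$ is $v_\pi=\sum_{h=1}^H\mu_hr$.

Put $u(s,\pi)=\int u(s,a)\,\pi(\mathrm da\mid s)$. The Bellman operator
\[
 (\TT u)(x)=r(x)+\int u(s',\pi)\,p(\mathrm ds'\mid x)
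\]
is $1$-Lipschitz in the supremum norm and satisfies $\mu_h(\TT u)=\mu_hr+\mu_{h+1}u$. The $Q$-functions are given by $Q_{H+1}=0$ and $Q_h=\TT Q_{h+1}$.

\paragraph{Off-Policy Data}
We observe $K$ i.i.d.\ episodes $\tau_1,\dots,\tau_K$ from a behavior policy. For a function $u(x,s')$ of a transition, define
\[
 \bar u(\tau)=\frac1H\sum_{j=1}^Hu(x_j,s_{j+1}),\qquad
 \PP u=\EE\,\bar u(\tau),\qquad
 \PP_Ku=\frac1K\sum_{k=1}^K\bar u(\tau_k).
\]
Both $\PP$ and $\PP_K$ are probability measures on transitions. Under $\PP$, the pair $x$ follows the behavior occupancy measure $\bar\mu$, and $s'$ has conditional law $p(\cdot\mid x)$.

\section{FQE with a Differentiable Function Class}

Let $\phi$ be a feature map with values in $\Psi\subset\RR^m$. For $\alpha\in\Theta\subset\RR^d$, put $f_\alpha(x)=f(\alpha,\phi(x))$, and let $\mathcal F=\{f_\alpha:\alpha\in\Theta\}$. As in \citet{zhang2022}, $0\in\Theta$ and $f_0=0$. Given a regularizer $\rho$ and $\lambda\ge0$, FQE sets $\widehat\theta_{H+1}=0$ and chooses measurably, for $h=H,\dots,1$,
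\begin{equation}\label{eq:fqe}
 \widehat\theta_h\in\mathop{\arg\min}_{\alpha\in\Theta}
 \Big\{\tfrac12\,\PP_K\Big[\big(f_\alpha(x)-r(x)-f_{\widehat\theta_{h+1}}(s',\pi)\big)^2\Big]+\lambda\rho(\alpha)\Big\}.
\end{equation}
For any $\theta=(\theta_1,\dots,\theta_H)\in\Theta^H$, set $\theta_{H+1}=0$ and $v(\theta)=\mu_1f_{\theta_1}$. The FQE estimate is $\widehat v_\pi=v(\widehat\theta)$.

\section{Assumptions}

We keep the standing assumptions of \citet[Section 5]{zhang2022}, except that we need no derivatives in $\phi$.

\begin{assumption}[Compactness]\label{as:compact}
The sets $\Theta$ and $\Psi$ are compact, and each $\widehat\theta_h$ lies in the interior of $\Theta$.
\end{assumption}

\begin{assumption}[Differentiability]\label{as:smooth}
The function $f$ and its parameter derivatives up to order three are continuous on $\Theta\times\Psi$. The gradient of $\rho$ exists and is bounded.
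\end{assumption}

\begin{assumption}[Policy Completeness]\label{as:complete}
$r\in\mathcal F$ and $\TT\mathcal F\subset\mathcal F$.
\end{assumption}

Completeness provides a true parameter $\theta^*\in\Theta^H$ with $f_{\theta_h^*}=Q_h$ for all $h$. As in the original setting, each $\theta_h^*$ is assumed to be interior to $\Theta$.

\paragraph{Notation}
Gradients are column vectors taken in the parameter. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_\infty=\sup\|u(\cdot)\|$. A term $O(t)$ has norm at most $Ct$, in the supremum norm if it is a function. Constants depend only on the decision process, the two policies, the parametrized class and $\rho$. They never depend on $K$, $\lambda$, the confidence level, the data, or a variable parameter or measure.

\section{Estimation Theory for Differentiable FQE}

This section states the results. Their proofs are in the appendices.

\subsection{The Estimating Equation}

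For $\theta\in\Theta^H$, let $z_\theta$ be the $\RR^{Hd}$-valued function whose $h$-th block is
\[
 z_{\theta,h}(x,s')=\big(f_{\theta_h}(x)-r(x)-f_{\theta_{h+1}}(s',\pi)\big)\nabla f_{\theta_h}(x).
\]
The first-order conditions for \eqref{eq:fqe} read $\PP_Kz_{\widehat\theta,h}=-\lambda\nabla\rho(\widehat\theta_h)$. Hence
\begin{equation}\label{eq:foc}
 \PP_Kz_{\widehat\theta}=O(\lambda).
\end{equation}
Let $Z(\theta)=\PP z_\theta$, which is the function $Z$ of \citet{zhang2022} divided by $H$. Integrating out $s'$ expresses its blocks through the Bellman residuals:
\begin{equation}\label{eq:Z}
 Z_h(\theta)=\bar\mu\big[b_h(\theta)\nabla f_{\theta_h}\big],
 \qquad b_h(\theta):=f_{\theta_h}-\TT f_{\theta_{h+1}}.
\end{equation}
Since $b_h(\theta^*)=0$ for all $h$, we have $Z(\theta^*)=0$.

\subsection{Asymptotic Normality and Variance}

Put $g_h=\nabla f_{\theta_h^*}$ and $\varepsilon_h(x,s')=Q_h(x)-r(x)-Q_{h+1}(s',\pi)$, and define
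\[
 \Sigma_h=\bar\mu[g_hg_h^\top],\qquad
 \nu_h=\mu_hg_h,\qquad
 \Omega_{i,j}=\PP[g_ig_j^\top\varepsilon_i\varepsilon_j].
\]

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Let Assumptions~\ref{as:compact}--\ref{as:complete} hold. Suppose that $Z$ has no root in $\Theta^H$ other than $\theta^*$, and that its Jacobian at $\theta^*$ is invertible. If $K\to\infty$ and $\lambda=o(K^{-1/2})$, then
\[
 \sqrt K(\widehat v_\pi-v_\pi)\xrightarrow{\ d\ }\mathcal N(0,\sigma^2),
 \qquad
 \sigma^2=\frac1H\sum_{i,j=1}^H\nu_i^\top\Sigma_i^{-1}\Omega_{i,j}\Sigma_j^{-1}\nu_j.
\]
\end{theorem}

\paragraph{Outline of the Proof}
Let $w\in\RR^{Hd}$ have blocks $w_h=\Sigma_h^{-1}\nu_h$, and put
\[
 \psi=-w^\top z_{\theta^*}=-\sum_{h=1}^H(w_h^\top g_h)\,\varepsilon_h.
\]
Lemma~\ref{lem:value} replaces $\widehat v_\pi-v_\pi$ by $w^\top Z(\widehat\theta)$. Lemma~\ref{lem:sample} replaces $Z(\widehat\theta)$ by $-\PP_Kz_{\theta^*}$. Together they give \eqref{eq:intro}, and $\PP_K\psi$ is an average of i.i.d.\ centered variables with variance $\sigma^2$.

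\subsection{Finite Sample Error Bounds}

Following \citet{zhang2022}, we measure distribution shift on the tangent space $\mathcal G_h=\{y^\top g_h:y\in\RR^d\}$ by
\[
 1+\chi^2_{\mathcal G_h}(\mu_h,\bar\mu)=\sup_{u\in\mathcal G_h\setminus\{0\}}\frac{(\mu_hu)^2}{\bar\mu[u^2]}.
\]

\begin{theorem}[Finite Sample Bounds]\label{thm:finite}
Keep the assumptions of Theorem~\ref{thm:main}, but let $K\ge1$ and $\lambda\ge0$ be arbitrary. For $\delta\in(0,1)$ put $\iota=\log(4/\delta)$. With probability at least $1-\delta$, all of the following hold.
\begin{itemize}
\item[(i)] Variance-aware bound:
\[
 |\widehat v_\pi-v_\pi|\le\sqrt{\frac{2\sigma^2\iota}{K}}+C\Big(\frac\iota K+\lambda\Big).
\]
\item[(ii)] Reward-free bound on the leading term:
\[
 |\widehat v_\pi-v_\pi|\le\sqrt{\frac{\iota}{2KH}}\sum_{h=1}^H(H-h)\sqrt{1+\chi^2_{\mathcal G_h}(\mu_h,\bar\mu)}+C\Big(\frac\iota K+\lambda\Big).
\]
\item[(iii)] Parameter bound: $\|\widehat\theta-\theta^*\|\le C(\sqrt{\iota/K}+\lambda)$.
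\end{itemize}
\end{theorem}

\paragraph{Remarks}
The leading terms are no larger than those of \citet[Theorem 6.5]{zhang2022}. (Their statement writes $\mu$ where their proof uses $\mu_h$.) Their remainder is expressed through an unspecified constant $B(\delta)$ that bounds $\sqrt K\|\widehat\theta-\theta^*\|$ with probability $1-\delta$. For $\lambda=0$, part (iii) provides such a constant of order $\sqrt{\log(4/\delta)}$. We do not reproduce their formula for the remainder, and our $C$ depends on the instance, including $H$ and $d$.

\section{Bootstrapping FQE and Distributional Consistency}

The bootstrap estimate $\widehat v_\pi^\circ$ is obtained by running \eqref{eq:fqe} with $\PP_K$ replaced by
\[
 \PP_K^\circ u=\frac1K\sum_{k=1}^KW_k\,\bar u(\tau_k).
\]
The weights are independent of the data and follow one of two schemes.

\paragraph{Vanilla Bootstrap}
$W_k$ counts the occurrences of $k$ among $K$ independent uniform draws from $\{1,\dots,K\}$. Set $k_0=1$.

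\paragraph{Multiplier Bootstrap}
$W_k=U_k/\bar U$, where the $U_k\ge0$ are i.i.d.\ with positive mean and finite variance, and $\bar U=K^{-1}\sum_kU_k$. If $\bar U=0$, take all weights equal to one. Set $k_0=\Var(U_1)/(\EE U_1)^2$.

\begin{theorem}[Distributional Consistency]\label{thm:boot}
Keep the assumptions of Theorem~\ref{thm:main}, and suppose that the bootstrap minimizers are also interior to $\Theta$. Then, conditionally on almost every data sequence,
\[
 \sqrt K(\widehat v_\pi^\circ-\widehat v_\pi)\xrightarrow{\ d\ }\mathcal N(0,k_0\sigma^2).
\]
\end{theorem}

This recovers \citet[Theorem 7.1]{zhang2022}, where the bootstrap minimizers are likewise taken to be interior.

\section{Summary and Future Work}

One deterministic inequality accounts for the limit law of differentiable FQE, its finite-sample error and its bootstrap distribution. We have not revisited the Cram\'er--Rao bound of \citet{zhang2022}, which concerns other estimators as well. Our list of sample means can be exponentially long in $Hd$. This affects only the lower-order constant, but a theory for growing $H$ and $d$ would need a more careful count.

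\appendix

\section{Proof of Asymptotic Normality}\label{app:main}

\subsection{Three Consequences of the Assumptions}

Throughout, $\theta\in\Theta^H$ is arbitrary and $t=\|\theta-\theta^*\|$. Let $\dot z(x,s')$ be the Jacobian of $\theta\mapsto z_\theta(x,s')$ at $\theta^*$.

First,
\begin{equation}\label{eq:taylor}
\begin{gathered}
 f_{\theta_h}=Q_h+g_h^\top(\theta_h-\theta_h^*)+O(t^2),\qquad
 \nabla f_{\theta_h}=g_h+O(t),\\
 z_\theta=z_{\theta^*}+\dot z\,(\theta-\theta^*)+O(t^2).
\end{gathered}
\end{equation}
On a ball around $\theta^*$ this is Taylor's formula, since $f$ has bounded derivatives up to order three. Outside the ball it holds because every term is bounded and $t$ is bounded below. So $\Theta$ need not be convex.

Second, there is a constant $c>0$ such that
\begin{equation}\label{eq:lower}
 c\,\|\theta-\theta^*\|\le\|Z(\theta)\|\qquad\text{for all }\theta\in\Theta^H.
\end{equation}
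On a small open ball around $\theta^*$ this follows from invertibility of the Jacobian. On the rest of $\Theta^H$, which is compact, $\|Z(\theta)\|/t$ is continuous and positive.

Third, each $\Sigma_h$ is invertible, so $w$ is well defined. Indeed, $Z_h$ depends only on $\theta_h$ and $\theta_{h+1}$, so the invertible Jacobian is block triangular. By \eqref{eq:Z} and $b_h(\theta^*)=0$, its diagonal blocks are the $\Sigma_h$.

\subsection{Two Deterministic Lemmas}

\begin{lemma}[Value Error]\label{lem:value}
For all $\theta\in\Theta^H$, we have $v(\theta)-v_\pi=w^\top Z(\theta)+O(t^2)$.
\end{lemma}

\begin{proof}
By completeness, choose any $\beta\in\Theta^H$ with $f_{\beta_h}=\TT f_{\theta_{h+1}}$ for $h=1,\dots,H$. Since $\TT$ is $1$-Lipschitz, we get in turn
\[
 f_{\beta_h}-Q_h=\TT f_{\theta_{h+1}}-\TT Q_{h+1}=O(t),
\]
\[
 b_h(\beta)=(f_{\beta_h}-Q_h)-(\TT f_{\beta_{h+1}}-\TT Q_{h+1})=O(t).
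\]
Thus $Z(\beta)=O(t)$ by \eqref{eq:Z}, and $\beta-\theta^*=O(t)$ by \eqref{eq:lower}. Applying \eqref{eq:taylor} to both $\theta$ and $\beta$ now gives
\[
 b_h(\theta)=f_{\theta_h}-f_{\beta_h}=g_h^\top(\theta_h-\beta_h)+O(t^2).
\]
Integrate this against $\mu_h$. Also insert it in \eqref{eq:Z}, using $\nabla f_{\theta_h}=g_h+O(t)$ and $\theta_h-\beta_h=O(t)$. The two results are
\[
 \mu_hb_h(\theta)=\nu_h^\top(\theta_h-\beta_h)+O(t^2),\qquad
 Z_h(\theta)=\Sigma_h(\theta_h-\beta_h)+O(t^2).
\]
As $w_h^\top\Sigma_h=\nu_h^\top$, it follows that $\mu_hb_h(\theta)=w_h^\top Z_h(\theta)+O(t^2)$. Sum over $h$. The left side telescopes:
\[
 \sum_{h=1}^H\mu_hb_h(\theta)
 =\sum_{h=1}^H\big(\mu_hf_{\theta_h}-\mu_{h+1}f_{\theta_{h+1}}-\mu_hr\big)
 =v(\theta)-v_\pi.\qedhere
\]
\end{proof}

\begin{lemma}[Finitely Many Means]\label{lem:sample}
There is a bounded function $\Gamma$ from transitions to some $\RR^\ell$ with the following property. For any probability measure $\MM$ on transitions and any $\theta\in\Theta^H$, put $\eta=\|\MM\Gamma-\PP\Gamma\|$ and $\zeta=\|\MM z_\theta\|$. Then
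\[
 t=O(\eta+\zeta)\qquad\text{and}\qquad Z(\theta)=-\MM z_{\theta^*}+O(\eta^2+\zeta).
\]
\end{lemma}

\begin{proof}
Fix $L>0$ such that the last remainder in \eqref{eq:taylor} is at most $Lt^2/2$, and put $t_0=c/(2L)$. The map $\theta\mapsto z_\theta$ is continuous in the supremum norm, because $f$ and $\nabla f$ are bounded and uniformly continuous. By compactness there is a finite set $\mathcal C\subset\Theta^H$, containing $\theta^*$, such that every $z_\theta$ is uniformly within $Lt_0^2/2$ of some $z_{\theta'}$ with $\theta'\in\mathcal C$. Let $\Gamma$ list the entries of $\dot z$ and of these finitely many $z_{\theta'}$.

Write $D=\MM-\PP$, so that $\|Du\|\le2\|u\|_\infty$ for every $u$. The Taylor expansion and the cover give, respectively,
\begin{equation}\label{eq:two}
 \|Dz_\theta-Dz_{\theta^*}\|\le\eta t+Lt^2,
 \qquad
 \|Dz_\theta\|\le\eta+Lt_0^2.
\end{equation}
If $t\le t_0$, use the first bound and $\|Dz_{\theta^*}\|\le\eta$. If $t>t_0$, use the second. Either way, $\|Dz_\theta\|\le(1+t_0)\eta+Lt_0t$. Since $Z(\theta)=\MM z_\theta-Dz_\theta$ and $Lt_0=c/2$, inequality \eqref{eq:lower} yields
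\[
 ct\le\zeta+(1+t_0)\eta+ct/2.
\]
Hence $t=O(\eta+\zeta)$. Finally, $Dz_{\theta^*}=\MM z_{\theta^*}$, so the first bound in \eqref{eq:two} gives
\[
 \|Z(\theta)+\MM z_{\theta^*}\|\le\zeta+\eta t+Lt^2=O(\zeta+\eta^2+\zeta^2).
\]
Here $\zeta^2=O(\zeta)$, because the functions $z_\theta$ are uniformly bounded.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:main}}

Recall that $\psi=-w^\top z_{\theta^*}$. The two lemmas show that, for every $\MM$ and every $\theta$,
\begin{equation}\label{eq:master}
 |v(\theta)-v_\pi-\MM\psi|\le C\big(\|\MM\Gamma-\PP\Gamma\|^2+\|\MM z_\theta\|\big).
\end{equation}
Take $\MM=\PP_K$ and $\theta=\widehat\theta$, and use \eqref{eq:foc}. This proves \eqref{eq:intro}. The episodes are i.i.d., so $\EE\|\PP_K\Gamma-\PP\Gamma\|^2\le\|\Gamma\|_\infty^2/K$. Therefore
\[
 \sqrt K\;\EE|\widehat v_\pi-v_\pi-\PP_K\psi|=O\big(K^{-1/2}+\sqrt K\lambda\big)\longrightarrow0.
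\]

By the Bellman equation, $\int\varepsilon_h(x,s')\,p(\mathrm ds'\mid x)=0$ for all $h$ and $x$. Hence $\psi(x_j,s_{j+1})$ has mean zero given $x_1,\dots,x_j$. These $H$ variables are therefore centered and uncorrelated, so $\EE\bar\psi(\tau)=0$ and
\[
 \Var\bar\psi(\tau)=\frac1H\,\PP[\psi^2]=\frac1H\sum_{i,j=1}^Hw_i^\top\Omega_{i,j}w_j=\sigma^2.
\]
The central limit theorem for the bounded i.i.d.\ variables $\bar\psi(\tau_k)$ gives $\sqrt K\,\PP_K\psi\xrightarrow{d}\mathcal N(0,\sigma^2)$. Slutsky's lemma completes the proof. \qed

\section{Proof of Theorem~\ref{thm:finite}}

Apply Hoeffding's inequality (Lemma~\ref{lem:conc}) to each of the $\ell$ coordinates of $\bar\Gamma(\tau_k)$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:hoeffding}
 \|\PP_K\Gamma-\PP\Gamma\|^2\le\frac{2\ell\,\|\Gamma\|_\infty^2\log(4\ell/\delta)}{K}=O(\iota/K).
\end{equation}
By Bernstein's inequality, with probability at least $1-\delta/2$,
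\[
 |\PP_K\psi|\le\sqrt{\frac{2\sigma^2\iota}K}+\frac{2\|\psi\|_\infty\iota}{3K}.
\]
On both events, \eqref{eq:intro} gives (i), and Lemma~\ref{lem:sample} with \eqref{eq:foc} gives (iii).

For (ii), note that $0\le Q_{h+1}\le H-h$. Given $x$, the centered variable $\varepsilon_h$ thus lies in an interval of length $H-h$, so its variance is at most $(H-h)^2/4$. The triangle inequality in $L^2(\PP)$ gives
\[
 \sqrt H\,\sigma=\|\psi\|_{L^2(\PP)}
 \le\sum_{h=1}^H\frac{H-h}2\,\|w_h^\top g_h\|_{L^2(\bar\mu)}
 =\sum_{h=1}^H\frac{H-h}2\sqrt{\nu_h^\top\Sigma_h^{-1}\nu_h}.
\]
By Cauchy--Schwarz,
\[
 \nu_h^\top\Sigma_h^{-1}\nu_h=\sup_{y\ne0}\frac{(y^\top\nu_h)^2}{y^\top\Sigma_hy}=1+\chi^2_{\mathcal G_h}(\mu_h,\bar\mu).
\]
Substituting into (i) proves (ii). \qed

\section{Proof of Theorem~\ref{thm:boot}}

Fix a bounded scalar function $u$ of a transition. We first show that, conditionally on almost every data sequence,
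\begin{equation}\label{eq:bootmean}
 \sqrt K(\PP_K^\circ-\PP_K)u\xrightarrow{\ d\ }\mathcal N\big(0,k_0\Var\bar u(\tau)\big).
\end{equation}
Put $y_k=\bar u(\tau_k)-\PP_Ku$ for $k\le K$. These numbers are uniformly bounded and sum to zero. By the strong law, $K^{-1}\sum_ky_k^2\to\Var\bar u(\tau)$ almost surely.

For the vanilla bootstrap, the left side of \eqref{eq:bootmean} is $K^{-1/2}\sum_ky_{I_k}$, with independent uniform indices $I_k$. For the multiplier bootstrap it is $\bar U^{-1}K^{-1/2}\sum_k(U_k-\EE U_1)y_k$ whenever $\bar U>0$, and $\bar U\to\EE U_1>0$. In both cases the summands are conditionally independent and centered. They are bounded by a constant in the first case, and by a constant times $|U_k-\EE U_1|$ in the second. Lemma~\ref{lem:lindeberg} and Slutsky's lemma give \eqref{eq:bootmean}.

Next, $\PP_K^\circ$ is a probability measure, and the bootstrap parameter satisfies the analogue of \eqref{eq:foc}. Apply \eqref{eq:master} to $\PP_K^\circ$ and to $\PP_K$, and subtract:
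\[
 \widehat v_\pi^\circ-\widehat v_\pi=(\PP_K^\circ-\PP_K)\psi
 +O\big(\|(\PP_K^\circ-\PP_K)\Gamma\|^2+\|(\PP_K-\PP)\Gamma\|^2+\lambda\big).
\]
By \eqref{eq:bootmean} for the $\ell$ coordinates of $\Gamma$, the first squared norm is of order $1/K$ in conditional probability. By \eqref{eq:hoeffding} with $\delta=K^{-2}$ and the Borel--Cantelli lemma, almost surely the second is $O(\log K/K)$ for all large $K$. Thus $\sqrt K$ times the remainder tends to zero in conditional probability. Now use \eqref{eq:bootmean} with $u=\psi$. \qed

\section{Technical Lemmas}

These textbook results are used only for Theorems~\ref{thm:finite} and~\ref{thm:boot}. For the first, see \citet[Chapter 2]{blm2013}. The second is a case of the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdv1998}.

\begin{lemma}[Hoeffding and Bernstein]\label{lem:conc}
Let $X_1,\dots,X_K$ be i.i.d.\ with $|X_1|\le b$, let $\bar X$ be their average, and let $y>0$. With probability at least $1-2e^{-y}$,
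\[
 |\bar X-\EE X_1|\le b\sqrt{2y/K}.
\]
If $\EE X_1=0$, then with probability at least $1-2e^{-y}$,
\[
 |\bar X|\le\sqrt{2y\Var(X_1)/K}+2by/(3K).
\]
\end{lemma}

\begin{lemma}[Lindeberg--Feller]\label{lem:lindeberg}
For each $K$, let $X_{K,1},\dots,X_{K,K}$ be independent and centered. Suppose that the family $\{X_{K,k}^2\}$ is uniformly integrable and that $K^{-1}\sum_k\EE X_{K,k}^2\to s^2$. Then $K^{-1/2}\sum_kX_{K,k}\xrightarrow{d}\mathcal N(0,s^2)$.
\end{lemma}

\end{document}
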